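# Repairing Inferred Events under Temporal Constraints: Simpler Proofs via Innermost Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the framework of Awuklu, Bienvenu, Inoue, Jouhet and Mougin for inferring events from timestamped data. Their main tractability theorem concerns specifications with no domain constraints whose termination rules all have confidence 1. It says that the preferred repair is unique and that the preferred and cautious timelines are computable in polynomial time. We derive it from one observation: the inferred intervals are delimited by maximal runs in a set of timepoints that grows with the confidence level. The preferred repair therefore consists of the innermost intervals, and no repair algorithm is needed. The same observation shows that the condition on termination rules can be dropped, although the description by innermost intervals may then fail. For specifications with domain constraints, we give a two-constraint reduction showing that recognizing consistent or preferred timelines is coNP-hard. As in the original work, complexity means data complexity, and upper bounds presuppose polynomial-time built-in functions that create only polynomially many values of polynomial size.

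## 1 Introduction

A patient record lists dated observations, such as individual drug administrations, whereas a physician thinks in terms of episodes, such as a course of therapy. Awuklu et al. (2026) proposed a rule language for passing from the former to the latter. Rules of different reliability can assign incompatible intervals to one event, so the inferred facts must be repaired before they form a timeline. Reasoning about these repairs is intractable in general. The central positive result of that work, on which the preferred mode of its HEVA system rests, is Theorem 5. It guarantees a unique preferred repair when there are no domain constraints and all termination rules have confidence 1, and it gives polynomial bounds for this case. The original proof examines the ways in which two inferred intervals might overlap and then verifies a greedy algorithm.

**Overview of the Proof** We look at one interval at a time. For each event and confidence level $\ell$, let $C_\ell$ be the set of timepoints at which the evidence carries the event on to the next timepoint. If $[a,b]$ is inferred at level $\ell$, then $C_\ell$ contains $[a,b)$ but neither $a-1$ nor $b$. When termination rules have confidence 1, the sets $C_\ell$ grow with $\ell$. Intervals that meet are then nested, with the more reliable one inside, and the preferred repair is the set of innermost intervals.

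**Contributions** Our main contribution is this proof of Theorem 5. It treats persistent and non-persistent events together and replaces the greedy algorithm by an explicit description of the repair.

Second, the same lemmas show that the absence of domain constraints suffices for uniqueness and tractability, whatever the confidence of the termination rules (Theorem 6).

Third, we reprove the coNP-completeness of recognizing consistent and preferred timelines, using one event predicate, one rule and two domain constraints. This also corrects a slip in the original reduction.

For completeness, we include the other complexity results, whose proofs follow the original ideas. Theorems 1–5 are numbered as in the arXiv version of Awuklu et al., and we assume none of their results. All bounds are in data complexity. The upper bounds use their convention on built-in functions, which we spell out as (F) in Section 3.

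**Paper Organization** Section 2 recalls the framework and Section 3 presents the results. The main proof is in Section 3.2 and uses only Theorem 1 from Section 3.1. Section 4 discusses earlier work and Section 5 concludes. The appendix proves Theorems 3 and 4.

## 2 The Logical Framework

The framework described in this section is that of Awuklu et al. (2026), in lighter notation.

### 2.1 Vocabulary and Rules

Timepoints are natural numbers, and a *dataset* $\mathcal D$ is a finite set of atemporal and timestamped facts. An *interval* is $[a,b]$ with $a\in\mathbb N$, $b\in\mathbb N\cup\{\infty\}$ and $a\le b$. The endpoint $\infty$, originally written $\ast$, marks an ongoing event and is later than every timepoint. Intervals of all kinds denote sets of integers.

A *simple event* is a ground expression $e=R(\boldsymbol d)$, where the predicate $R$ is declared *persistent* or *non-persistent*. A *simple event fact* $R(\boldsymbol d,I,\ell)$, also written $(e,I,\ell)$, adds an interval $I$ and a *confidence level* $\ell\geq1$. Smaller levels are more reliable.

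A *temporal event specification* (TES) is a tuple $\Sigma=(\Pi_{\mathsf{SE}},\Pi_{\mathsf{ME}},\Upsilon_{\mathsf{temp}},\Upsilon_{\mathsf{dom}})$ with the following components.

- $\Pi_{\mathsf{SE}}$ contains safe *existence*, *termination* and *window rules*, with respective heads $\mathsf{exists}(e,t,\ell)$, $\mathsf{ends}(e,t,\ell)$ and $\mathsf{window}(e,w)$. The confidence $\ell$ of a rule is a constant. Bodies are conjunctions of comparisons and possibly negated data atoms.
- $\Pi_{\mathsf{ME}}$ is a safe stratified program that derives *meta-event facts* from data and event facts.
- $\Upsilon_{\mathsf{temp}}$ forbids two facts of the same simple event whose intervals $[a,b]$ and $[a',b']$, taken in either order, satisfy
$$a<a'<b,\qquad\text{or}\qquad a=a'\text{ and }b\ne b',\qquad\text{or}\qquad b=b'\text{ and }a\ne a'.$$
- $\Upsilon_{\mathsf{dom}}$ contains safe *domain constraints* $\bot\leftarrow B$. Here $B$ is a conjunction of comparisons and possibly negated data and event atoms, with confidence levels omitted.

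Two facts *conflict* if together they violate $\Upsilon_{\mathsf{temp}}$. Conflicting facts have distinct intervals that intersect. Write $g\sqsubset f$ if $g$ and $f$ concern the same simple event and the interval of $g$ is strictly contained in that of $f$. Such facts always conflict: either they share exactly one endpoint, or $a<a'\le b'<b$.

### 2.2 Semantics

**Simple Events** Fix $\Sigma$, $\mathcal D$ and a simple event $e$. Let $E_\ell$ (resp. $X_\ell$) be the set of $t$ such that $\Pi_{\mathsf{SE}}$ derives $\mathsf{exists}(e,t,\ell')$ (resp. $\mathsf{ends}(e,t,\ell')$) from $\mathcal D$ for some $\ell'\le\ell$. The framework requires a non-persistent event with an existence point to have a unique derived window $w\geq1$. For a persistent event we put $w=\infty$.

**Definition 1.** The set $\mathsf{SE}$ of *inferred simple event facts* contains $(e,[a,b],\ell)$ iff $\ell$ is the least level at which the following hold:

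1. $a\in E_\ell$ and $X_\ell\cap[a,b)=\emptyset$.
2. $X_\ell\cap[s,a)\ne\emptyset$ for every $s\in E_\ell$ with $a-w\le s<a$.
3. If $e$ is persistent, then $b\in X_\ell\cup\{\infty\}$.
4. If $e$ is non-persistent, then there are $t_0,\dots,t_n\in E_\ell$ with $t_0=a$ and $t_{i+1}-t_i\le w$ for all $i<n$, such that either
   - (a) $b=t_n$ and $(b,b+w]$ contains no point of $E_\ell\cup X_\ell$, or
   - (b) $b\ne t_n$, $b\in X_\ell$ and $b-t_n\le w$.

**Repairs and Timelines** For $\mathcal U\subseteq\mathsf{SE}$, let $\mathcal U_\ell$ be its set of facts of level $\ell$. Let $\mathsf{ME}(\mathcal U)$ be the set of meta-event facts in the stratified model of $\Pi_{\mathsf{ME}}$ over $\mathcal D\cup\mathcal U$. The set $\mathcal U$ is *consistent* if $\mathcal D\cup\mathcal U\cup\mathsf{ME}(\mathcal U)$, with levels erased, violates no constraint. It *improves* a set $\mathcal R\ne\mathcal U$ if $\mathcal R_k\subsetneq\mathcal U_k$ at the least level $k$ where the two differ.

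**Definition 2.** A *repair* is an inclusion-maximal consistent subset of $\mathsf{SE}$. A *preferred repair* is a consistent subset of $\mathsf{SE}$ that no consistent subset improves. The set $\mathcal R\cup\mathsf{ME}(\mathcal R)$ is

- a *consistent timeline* if $\mathcal R$ is a repair;
- a *preferred timeline* if $\mathcal R$ is a preferred repair;
- the *cautious timeline* if $\mathcal R$ is the intersection of all repairs.

Two sets cannot improve each other. Hence a consistent set that improves every other consistent set is the unique preferred repair.

## 3 Complexity & Algorithms

We use data complexity, so $\Sigma$ is fixed. Rules may contain built-in functions. Awuklu et al. take these to be polynomial-time computable and evaluate $\Pi_{\mathsf{ME}}$ as a stratified Datalog program. We make this convention explicit:

> **(F)** Built-in functions are computable in polynomial time, and evaluating $\Pi_{\mathsf{ME}}$ creates only polynomially many values, each of polynomial size.

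It holds for the functions in their examples, minimum and interval intersection, which create no new numbers. Some such convention is necessary, since a recursive rule that increments a number can make a timeline infinite. We use (F) only to bound running times.

### 3.1 General Specifications

**Theorem 1.** *Under (F), the sets $\mathsf{SE}$ and $\mathsf{ME}(\mathcal U)$ are computable in PTime.*

*Proof.* The bodies in $\Pi_{\mathsf{SE}}$ are fixed first-order queries, so the events, their windows and the sets $E_\ell,X_\ell$ can be listed in polynomial time. These sets change only at levels occurring in rules. For each such level, test Definition 1 on all pairs of endpoints from $E_\ell\cup X_\ell\cup\{\infty\}$. In item 4, the possible values of $t_n$ are found by graph search: they are the points reachable from $a$ in $E_\ell$ by steps $s\to u$ with $u-s\le w$.

For $\mathsf{ME}(\mathcal U)$, apply the rules of each stratum in turn until nothing changes. By (F), only polynomially many facts arise. ∎

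In particular, consistency can be tested in polynomial time under (F). Maximality is harder to test.

**Theorem 2.** *Under (F), recognizing consistent timelines and recognizing preferred timelines are both coNP-complete.*

*Proof.* Given a set of facts $\mathcal T$, put $\mathcal R=\mathcal T\cap\mathsf{SE}$. Check in polynomial time that $\mathcal R$ is consistent and that $\mathcal T=\mathcal R\cup\mathsf{ME}(\mathcal R)$. If so, $\mathcal T$ fails to be a consistent (resp. preferred) timeline iff some consistent subset of $\mathsf{SE}$ strictly contains (resp. improves) $\mathcal R$. Such a subset can be guessed, which gives membership in coNP.

For hardness, take a 3CNF $\varphi$ with at least one clause, and use its literals as constants. The dataset contains $\mathsf{Lit}(v,0)$, $\mathsf{Lit}(\bar v,0)$ and $\mathsf{Opp}(v,\bar v)$ for each variable $v$, and $\mathsf{Cl}(x,y,z)$ for each clause $x\vee y\vee z$. Write $\iota$ for $[0,\infty]$. The TES has one persistent event predicate $\mathsf T$, with the following rule and domain constraints:

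$$\mathsf{exists}(\mathsf T(x),t,1)\leftarrow\mathsf{Lit}(x,t)\tag{1}$$

$$\bot\leftarrow\mathsf{Opp}(x,y)\wedge\mathsf T(x,\iota)\wedge\mathsf T(y,\iota)\tag{2}$$

$$\bot\leftarrow\mathsf T(u,\iota)\wedge\mathsf{Cl}(x,y,z)\wedge\neg\mathsf T(x,\iota)\wedge\neg\mathsf T(y,\iota)\wedge\neg\mathsf T(z,\iota)\tag{3}$$

Then $\mathsf{SE}$ consists of one fact $\mathsf T(x,\iota,1)$ per literal, so its subsets can be viewed as sets of literals. The empty set is consistent. A nonempty set is consistent iff it contains no opposite literals and meets every clause. Thus $\emptyset$ is a consistent timeline iff $\varphi$ is unsatisfiable. There is only one level, so the same holds for preferred timelines. ∎

The next two results concern specifications without negated event atoms. Full proofs are in the appendix.

**Theorem 3.** *Under (F), for a TES without negated event atoms, consistent and preferred timelines can be recognized in PTime.*

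*Proof idea.* Consistency passes to subsets, so it suffices to try adding one fact at a time.

**Theorem 4.** *There is a TES without negated event atoms for which recognizing, and hence computing, the cautious timeline is coNP-hard.*

*Proof idea.* Replace (3) by a recursive test, so that an extra fact belongs to every repair iff $\varphi$ is unsatisfiable.

### 3.2 Specifications without Domain Constraints

We now turn to the main theorem. Fix a simple event $e$.

**Definition 3.** The set $C_\ell$ of *continuation points* contains an integer $t$ iff there is a *witness* $s\in E_\ell$ with $s\le t$ such that

- (i) $X_\ell\cap[s,t]=\emptyset$, and
- (ii) $e$ is persistent, or $(t,s+w]$ contains a point of $E_\ell\cup X_\ell$.

**Lemma 1.** *If $(e,[a,b],\ell)\in\mathsf{SE}$, then $[a,b)\subseteq C_\ell$, while $a-1\notin C_\ell$ and $b\notin C_\ell$.*

*Proof.* Item numbers refer to Definition 1.

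Let $t\in[a,b)$. By item 1, every $s\in[a,t]$ satisfies (i). If $e$ is persistent, $a$ is therefore a witness. Otherwise, let $u$ be the first term of $t_0,\dots,t_n,b$ that exceeds $t$, and let $s$ be the largest term preceding it. Then $s\in E_\ell\cap[a,t]$, $u\in E_\ell\cup X_\ell$ and $t<u\le s+w$, so $s$ is a witness.

A witness $s$ for $a-1$ would satisfy $a-w\le s<a$ and $X_\ell\cap[s,a)=\emptyset$, contrary to item 2.

Finally, $\infty\notin C_\ell$, so let $b$ be finite. By items 3 and 4, either $b\in X_\ell$ and (i) fails at $t=b$, or item 4(a) holds and (ii) fails at $t=b$. ∎

**Lemma 2.** *Let $(e,[a,b],\ell)$ and $(e,[a',b'],\ell')$ be facts of $\mathsf{SE}$ whose intervals intersect. If $C_\ell\subseteq C_{\ell'}$, then $[a,b]\subseteq[a',b']$.*

*Proof.* By Lemma 1, $[a,b)$ lies in $C_{\ell'}$ and so contains neither $a'-1$ nor $b'$. As the intervals intersect, $a'-1<b$ and $a\le b'$. Hence $a'-1<a$ and $b\le b'$. ∎

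Call a fact of $\mathsf{SE}$ *innermost* if it is $\sqsubset$-minimal in $\mathsf{SE}$.

**Theorem 5.** *Suppose that $\Upsilon_{\mathsf{dom}}=\emptyset$ and that all termination rules have confidence 1. Then the innermost facts form the unique preferred repair. Under (F), the preferred and cautious timelines are computable in PTime.*

*Proof.* Since $\Upsilon_{\mathsf{dom}}=\emptyset$, a set is consistent iff it contains no conflicting pair. For each event, $X_\ell$ is independent of $\ell$ and $E_\ell$ grows with $\ell$, so $C_\ell$ grows with $\ell$. Lemma 2 now shows that conflicting facts are $\sqsubset$-comparable. It also shows that if $g\sqsubset f$, then $g$ has a strictly smaller level than $f$, since otherwise the interval of $f$ would lie in that of $g$.

The set $\mathcal P$ of innermost facts has no comparable pair, so it is consistent. Let $\mathcal U\ne\mathcal P$ be consistent, and let $k$ be the least level where they differ. Suppose some $f\in\mathcal U_k$ is not innermost, and choose an innermost $g\sqsubset f$. The level of $g$ is below $k$, so $g\in\mathcal U$. But $g$ conflicts with $f$, a contradiction. Hence $\mathcal U_k\subsetneq\mathcal P_k$. Thus $\mathcal P$ improves every other consistent set and is the unique preferred repair.

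A fact that conflicts with nothing lies in every repair, by maximality. If $f$ conflicts with $g$, then $\{g\}$ extends to a repair, which omits $f$. So the intersection of all repairs is the set of facts that conflict with nothing.

Both this set and $\mathcal P$ are obtained by inspecting pairs of facts in $\mathsf{SE}$. Theorem 1 gives the time bound. ∎

**Example 1.** In the running example of Awuklu et al., a non-persistent event has $w=2$, $E_1=\{2,4,9\}$, $E_2=E_1\cup\{1,5,6,10\}$ and $X_1=X_2=\{7,8\}$. Then $C_1=\{2,3\}$ and $C_2=\{1,\dots,6,9\}$. The inferred intervals are $[2,4]$ and $[9,9]$ at level 1, and $[1,7]$ and $[9,10]$ at level 2. The innermost ones, $[2,4]$ and $[9,9]$, form the preferred repair.

The description by innermost facts needs the condition on termination rules.

**Example 2.** Give a persistent event the existence point 0 with confidence 1 and the termination point 5 with confidence 2. We infer $[0,\infty]$ at level 1 and $[0,5]$ at level 2. The preferred repair keeps the outer interval.

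Lemmas 1 and 2 do not use that condition, however. It follows that the greedy construction of Awuklu et al. is correct without it.

**Theorem 6.** *If $\Upsilon_{\mathsf{dom}}=\emptyset$, then the preferred repair is unique, whatever the confidence of the termination rules. Under (F), the preferred and cautious timelines are then computable in PTime.*

*Proof.* Apply Lemma 2 in both directions with $\ell=\ell'$. Two intervals of one event and one level are equal or disjoint, so facts of the same level never conflict. Define $\mathcal P$ by recursion on levels: a fact belongs to $\mathcal P$ iff it conflicts with no member of $\mathcal P$ of smaller level. Then $\mathcal P$ is consistent and computable from $\mathsf{SE}$ in polynomial time.

Let $\mathcal U\ne\mathcal P$ be consistent, and let $k$ be the least level where they differ. They agree below $k$, so no fact of $\mathcal U_k$ conflicts with a member of $\mathcal P$ of smaller level. Hence $\mathcal U_k\subsetneq\mathcal P_k$, and $\mathcal P$ is the unique preferred repair. The description of the intersection of repairs in the proof of Theorem 5 used only $\Upsilon_{\mathsf{dom}}=\emptyset$, and Theorem 1 again gives the time bound. ∎

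## 4 Related Work

The closest work is that of Awuklu et al. (2026), and we know of no other proof of their theorems. The nesting of intervals across levels is their observation. They derive it from a two-part lemma that excludes four configurations of two intervals, in each case by arguing that one interval could have been extended. The persistent case is left to analogy, and a greedy algorithm is then shown to be correct. In our proof, the sequence $t_0,\dots,t_n$ is inspected once, for a single interval, and all comparisons of intervals follow from Lemma 2. That lemma also excludes pairs such as $[1,3]$ and $[3,3]$ at the same level, which conflict but are permitted by the conclusion of their Lemma 1.

Our treatment of the cautious timeline in Theorem 5 is theirs, as is the enumeration in Theorem 1. Their answer set program discards every fact that conflicts with a more reliable inferred fact, whether or not the latter is retained. Under the hypotheses of Theorem 5, this filter selects exactly the innermost facts.

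For persistent events, $C_\ell$ expresses the law of inertia of the event calculus (Kowalski and Sergot 1986). Passing between pointwise truth and maximal intervals is standard there (Artikis, Sergot, and Paliouras 2015), and condition (ii) adapts this view to windows. The nesting of the components of a growing set is the familiar principle behind merge trees (see, e.g., Pegoraro and Secchi 2021).

In databases, Staworko, Chomicki, and Marcinkowski (2012) showed that an acyclic priority that decides every conflict yields a single optimal repair. Kimelfeld, Livshits, and Peterfreund (2017) studied uniqueness for general priorities. Theorem 6 is an instance of the former principle, once Lemma 2 has ruled out ties.

Repair checking is known to be coNP-complete for several classes of database constraints (Chomicki and Marcinkowski 2005; Staworko and Chomicki 2010). Asking whether a nonempty repair exists is also a known device, used by Abriola et al. (2022) for data-graphs. The original reduction for Theorem 2 has two event predicates, three rules and three domain constraints, and it tests the candidate $\{\mathsf Q([0,\ast],1)\}$. As printed in the arXiv version, this candidate is inconsistent for every formula: once $\mathsf Q$ is present, the second constraint demands a value for each variable. Testing the empty set avoids the problem and makes both $\mathsf Q$ and that constraint unnecessary. For Theorems 3 and 4 we follow Awuklu et al., who build on Bienvenu and Bourgaux (2016).

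## 5 Conclusion and Future Work

Continuation points reduce the comparison of inferred intervals to an inclusion between sets. Without domain constraints, this gives a unique preferred repair. If termination rules also have confidence 1, that repair consists of the innermost facts. A natural next question is which domain constraints, such as mutual exclusion between therapies, still allow an explicit description of the preferred repairs.

## A Remaining Proofs for Section 3

**Proof of Theorem 3.** Without negated event atoms, $\mathsf{ME}$ is monotone, and a violated constraint stays violated when event facts are added. Hence subsets of consistent sets are consistent. After the polynomial-time checks in the proof of Theorem 2, it remains to decide whether a given consistent set $\mathcal R$ is a repair or a preferred repair.

If a consistent $\mathcal U$ strictly contains $\mathcal R$, then $\mathcal R\cup\{f\}$ is consistent for every $f\in\mathcal U\setminus\mathcal R$. If a consistent $\mathcal U$ improves $\mathcal R$ at level $k$, choose $f\in\mathcal U_k\setminus\mathcal R$. Then $\mathcal R_1\cup\dots\cup\mathcal R_k\cup\{f\}$ is a subset of $\mathcal U$, so it is consistent, and it also improves $\mathcal R$. In both cases, one consistency test for each $f\in\mathsf{SE}\setminus\mathcal R$ suffices. ∎

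**Proof of Theorem 4.** Let $\varphi$ be a 3CNF with clauses numbered $1,\dots,m$, where $m\geq1$. From the proof of Theorem 2, keep the $\mathsf{Lit}$ and $\mathsf{Opp}$ facts, rule (1) and constraint (2). Add the facts $\mathsf{Lit}(q,0)$ for a fixed new constant $q$, $\mathsf{Last}(m)$, and $\mathsf{Occ}(j-1,x,j)$ for each literal $x$ of clause $j$. Complete the TES with two meta-event rules and one constraint:

$$\mathsf{Sat}(0,\iota,1)\leftarrow\mathsf T(q,\iota,1)$$

$$\mathsf{Sat}(j,\iota,1)\leftarrow\mathsf{Sat}(i,\iota,1)\wedge\mathsf{Occ}(i,x,j)\wedge\mathsf T(x,\iota,1)$$

$$\bot\leftarrow\mathsf{Last}(j)\wedge\mathsf{Sat}(j,\iota)$$

Identify each fact $\mathsf T(x,\iota,1)$ with $x$. By induction on $j$, a set $\mathcal U\subseteq\mathsf{SE}$ yields $\mathsf{Sat}(j,\iota,1)$ iff it contains $q$ and meets the first $j$ clauses. So $\mathcal U$ is inconsistent iff it contains opposite literals, or it contains $q$ and meets every clause.

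Every literal $x$ is missing from some repair, namely any repair extending $\{\bar x\}$. If $\varphi$ is unsatisfiable, every consistent set misses some clause and stays consistent when $q$ is added, so $q$ lies in every repair. If $\varphi$ is satisfiable, the true literals of a satisfying assignment form a consistent set, and any repair extending it omits $q$.

The intersection of all repairs is therefore $\{q\}$ if $\varphi$ is unsatisfiable, and empty otherwise. Hence $\{\mathsf T(q,\iota,1),\mathsf{Sat}(0,\iota,1)\}$ is the cautious timeline iff $\varphi$ is unsatisfiable. ∎
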